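# The Price of Not Framing Honest Workers: Memory Lower Bounds for Accept-or-Flag Verification in Pipeline Parallel Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pipeline parallel training on untrusted workers can be monitored by testing each inter-stage signal and blaming the first worker whose output fails. Sentinel does this with $O(m)$ memory for signals in $\mathbb R^m$, and bounds the training error in terms of its detection threshold. We determine how small that threshold can be if attackers must not be able to get honest workers blamed.

We study accept-or-flag tests that ignore worker identities. The network has $p$ stages and $P$ bits of weights, no run of stages increases a norm by more than $L>1$, and a fraction $\gamma$ of each stage is malicious. On a family of ReLU networks with $p\le m/3$, the best $S$-bit verifier lets a signal of norm $L^E$ pass with constant probability. Up to constant factors and an additive constant:

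- $E=\min\{p,P/S\}$ if each test sees one signal, $S$ is counted per test, and wrongful blame has probability at most $\gamma/(400p^2)$.
- $E=\min\{\gamma p,P/S\}$ if tests see all upstream signals, $S$ is counted in total, and wrongful blame has probability at most $1/300$.

Both bounds allow secret randomness. For tests known to the attackers, we also obtain the exact growth rate on wide Gaussian linear networks: with $o(m^2)$ bits, the threshold must double at every stage.

## 1 Introduction

Decentralized training splits a model into stages, assigns several volunteers to each stage, and routes every micro-batch through randomly chosen volunteers [2]. A malicious volunteer can corrupt the signal it forwards. Recomputing its work exposes this, but doubles the cost [3].

Sentinel [1] avoids recomputation. A trusted node at each boundary compares the signal with a moving average and flags large deviations. The first flagged worker is blamed, and later workers are excused. Its convergence guarantee [1, Thm. 3.1] has an error floor proportional to the threshold $\tau$. The value of that guarantee depends on how small $\tau$ can be.

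The obstacle is what [1] calls the cascading effect. An attacker submits a signal that passes its own test. An honest worker then maps it to a signal that fails the next test, and is blamed. The interaction of this effect with random routing is left open in [1, App. G.3.1].

To prevent such framing, each test must accept the honest image of whatever the previous test accepts. A test with little memory cannot describe that image exactly, so it accepts more. The next test must cover this surplus too. We prove that the surplus compounds exponentially, whatever statistic or learned detector is used, even when the network itself amplifies nothing by more than a constant.

Our contributions are as follows. All lower bounds concern accept-or-flag tests that ignore worker identities.

- **Tests on one signal.** On a family of ReLU networks, we find the optimal trade-off between memory and threshold for verifiers that rarely frame (Theorem 3.1). A bounded threshold requires memory proportional to the *whole model* at a single boundary.
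- **Tests on the whole trajectory.** Seeing all upstream signals does not remove the exponential growth on this family (Theorem 3.2). The attack uses no collusion and no knowledge of the weights. Secret spot recomputation, combined with a norm test, attains the optimal exponent up to constants.
- **Generic linear networks.** For tests known to the attackers, we prove a lower bound for linear networks written in random hidden bases (Theorem 3.3). On wide Gaussian networks, no acceptance regions with $o(m^2)$ bits beat Euclidean balls in growth rate.
- **Self-calibrated fences.** With exact quantiles and a fixed multiplier, Sentinel's Tukey fences can be inflated exponentially even on the identity network, without a single flag (Proposition 3.5).

## 2 Problem Statement

### 2.1 Threat Model

A network consists of continuous maps $f_1,\dots,f_p:\mathbb R^m\to\mathbb R^m$. The input $h_0$ is trusted and lies in a subset $\mathcal X$ of the unit ball. Stage $s$ sends a signal $h_s$ across boundary $s$, and an honest worker sends $h_s=f_s(h_{s-1})$.

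A fraction $\gamma\in(0,1/2)$ of the workers in each stage is malicious. A micro-batch visits one uniformly random worker per stage, independently across stages.

For $L>1$, a network is **$L$-stable** if
$$\|f_t\circ\dots\circ f_s(x)\|\le L\|x\|\qquad\text{for all }s\le t\text{ and all }x .$$
Honest signals in such a network have norm at most $L$. A class of networks has **$D$-bit stages** if each $f_s$ comes from a fixed list of at most $2^D$ maps. We write $P=pD$.

> **Definition 2.1 (Verifiers).** A verifier draws a secret seed $\omega$, of any length, independently of the network. It then chooses its states by an arbitrary randomized rule that may depend on $\omega$ and on the entire network. The states are fixed before the micro-batch arrives.
>
> - An **$S$-bit output verifier** has one state $z_s\in\{0,1\}^S$ per boundary. It flags boundary $s$ unless $h_s$ lies in a region $A_s$ determined by $(\omega,z_s)$.
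> - An **$S$-bit trajectory verifier** has a single state $z\in\{0,1\}^S$. Its decision at boundary $s$ is a function of $(\omega,z,h_0,\dots,h_s)$.
>
> The **framing rate** $\varphi$ is the supremum, over networks in the class, inputs in $\mathcal X$ and attacks, of the probability that the first flag falls on an honest worker.

We assume $S\ge1$. Only the bits that determine the current test are charged, so the rule that chooses the states may use any warm-up, history or amount of computation. At fixed precision, Sentinel's per-signal forward test is an output verifier with $S=O(m)$. A trainer node in SWARM [2] sees enough to act as a trajectory verifier.

**Attack Variants.** Attackers may know the network and the verifier's design. They do not see its random choices, and flags are not announced during a micro-batch. A deterministic verifier is therefore fully known to them. Theorem 3.1 uses only constant attacks, which submit a fixed vector. In Theorem 3.2, an attacker either copies its input or multiplies it by $L$.

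## 3 Memory Limits on the Verification of Workers

### 3.1 Proposed Construction

Let $m=3a$. For a *cell* $\kappa=(i_1,i_2,i_3)\in[a]^3$, put $e_\kappa=(e_{i_1},e_{i_2},e_{i_3})/\sqrt3$. We say that $L^\ell e_\kappa$ is at *level* $\ell$.

Our networks keep each signal in its cell and move it between levels 0 and 1 according to hidden bits. A verifier that does not know the bits of a cell must allow a rise at every opportunity. It can never insist on the fall that cancels the rise.

A stage has a *slot* $\iota\in[a]$ and a table $\Theta\in\{1/L,1,L\}^{a\times a}$. For $t\ge0$ it maps
$$t\,e_\kappa\ \longmapsto\ \begin{cases}\Theta_{i_1i_2}\,t\,e_\kappa&\text{if }i_3=\iota,\\ t\,e_\kappa&\text{otherwise.}\end{cases}\tag{1}$$
Lemma B.1 extends this map to a ReLU network of constant depth and width $O(m)$.

Let $\mathcal N$ be the class of $L$-stable networks made of such stages, with $2\le p\le a$ and $\mathcal X=\{e_\kappa\}$. It has $D$-bit stages for $D=2a^2$.

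### 3.2 Theoretical Analysis

All proofs are in Appendix B.

> **Theorem 3.1 (Output Verifiers).**
>
> (a) Let $\eta\in(0,1)$ and suppose $k:=\lceil400S/(\eta D)\rceil\le p$. Consider an $S$-bit output verifier for $\mathcal N$ with $\varphi\le\eta\gamma/(200p^2)$, or a deterministic one with $\varphi<\gamma/2$. Then, for some network in $\mathcal N$, a fixed vector of norm at least
> $$R=L^{(1-\eta)\lfloor p/k\rfloor}$$
> is accepted at the last boundary with probability at least $3/4$.
>
> (b) Every class of $L$-stable networks with $D$-bit stages has a deterministic $S$-bit output verifier with $\varphi=0$ that accepts nothing of norm above $L^{\lceil p/(\lfloor S/D\rfloor+1)\rceil}$.

Taking $\eta=1/2$ shows that the optimal exponent is $\min\{p,P/S\}$, up to constant factors and an additive constant. For $S=o(m^2)$ and $\varphi=0$, it is $(1-o(1))p$.

The threshold translates directly into an error floor. Take a deterministic verifier as in (a), freeze the stages, and train a scalar $\theta$ with loss $\frac12(\theta-\|h_p\|)^2$. Let the malicious workers of the last stage submit the vector from (a). Nothing is flagged, and the expected gradient shifts by at least $\gamma(R-L)$ at every $\theta$. Wherever the observed expected gradient vanishes, the true gradient has at least that size.

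A test that sees a worker's input can stop a single worker from making so large a jump. Small jumps then accumulate along the route.

> **Theorem 3.2 (Trajectory Verifiers).**
>
> (a) Let $\beta=\min\{\gamma,D/(300S)\}$. For every $S$-bit trajectory verifier for $\mathcal N$ with $\varphi\le1/300$, there are a network, an input and a non-colluding attack such that, with probability at least $1/3$, the micro-batch is never flagged and
> $$\|h_p\|\ge L^{\lfloor\beta\lfloor p/2\rfloor\rfloor}.$$
>
> (b) Every class of $L$-stable networks with $D$-bit stages has an $S$-bit trajectory verifier with $\varphi=0$ such that, under every attack, a micro-batch ends unflagged with $\|h_p\|>L^{1+12\min\{\gamma p,\,P/S\}}$ with probability at most $1/6$.

The class $\mathcal N$ is designed to be hard. When attackers know the tests, generic linear networks already force exponential growth. Write $\sigma_i(M)$ for the $i$-th largest singular value of $M$.

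> **Theorem 3.3 (Linear Networks in Random Bases).** There are absolute constants $c,C>0$ with the following property. Let $m$ be even, let $n\le m/2$, and suppose $\bar S:=S+m+\ln p\le c\,mn$. For each boundary $s$, fix a list $\mathcal A_s$ of at most $2^S$ nonempty bounded Borel sets. Fix $m\times m$ matrices $M_2,\dots,M_p$ with $\sigma_{m/2}(M_s)>0$.
>
> Let stage 1 be the identity, and let stage $s\ge2$ apply $W_s=U_sM_sU_{s-1}^\top$, where the $U_s$ are independent Haar orthogonal matrices. With probability at least $1-e^{-m}$, every choice of regions $A_s\in\mathcal A_s$ in which $A_1$ covers at least half of the unit sphere satisfies one of the following.
>
> (i) *Framing.* For some $s\ge2$, a distribution on $A_{s-1}$ that depends only on $A_{s-1}$ and $W_s$ has $\Pr_x[W_sx\notin A_s]>1/4$.
>
> (ii) *Large threshold.* $A_p$ contains a vector of norm at least
> $$\frac12\prod_{s=2}^p\left(\frac1{\sigma_n(M_s)}+\frac{C}{\sigma_{m/2}(M_s)}\sqrt{\frac{\bar S}{mn}}\right)^{-1}.$$

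The regions need not be convex. They may be chosen from the lists with full knowledge of the weights, and $A_s$ may be chosen after seeing the attack in (i).

> **Corollary 3.4 (Sharp Rates).** In the setting of Theorem 3.3:
>
> (a) If $\bar S\le cm^2/2$, there are $L$-stable linear networks for which the bound in (ii) is at least $\frac12\big(L/(1+2C\sqrt{\bar S}/m)\big)^{p-1}$.
>
> (b) Let $W_2,\dots,W_p$ have independent $N(0,1/m)$ entries, with $p$ fixed, $m\to\infty$ and $S=o(m^2)$. With probability $1-o(1)$, the alternative holds with the bound $(\frac12-o(1))2^{p-1}$ in (ii). Yet $\mathbb E\|W_t\cdots W_s\|\le p$ for all $2\le s\le t\le p$.

Balls of radius $\prod_{2\le t\le s}\|W_t\|$ never frame. Their final radii are $L^{p-1}$ in (a) and $(1+o(1))2^{p-1}$ in (b), so both rates are exact as $\bar S/m^2\to0$.

Finally, self-calibration can cause exponential growth where memory does not require it. Sentinel's basic rule flags a deviation $\Gamma$ when $|\Gamma-q_2|\ge K(q_3-q_1)$, where $q_1,q_2,q_3$ are the quartiles of recently accepted deviations. We use a population version. The multiplier $K$ is fixed, the reference point is the exact mean, and each time window uses the exact quartiles of the previous window at that boundary.

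> **Proposition 3.5 (Inflating Tukey Fences).** Let $(K,\nu)$ be $(3/2,2)$ or $(3,4)$. Let every stage be the identity on $\mathbb R$, with input $\pm V^\nu$ for a uniform sign and $V$ uniform on $(0,1)$. After an honest warm-up, the upper fence is 1. Within $3p$ windows, attackers can raise the last upper fence to $(1-\gamma)^{-\nu p}$ without any flag being raised.

These values of $K$ are the initial multipliers for activations and gradients in the main experiment of [1]. That experiment has $\gamma=1/4$ and 13 untrusted stages. For these parameters, the two inflation factors are about $1.8\times10^3$ and $3.1\times10^6$.

## 4 Related Work

**Verification in Decentralized Training.** The closest work is Sentinel [1], which introduced the blame rule studied here and described the cascading effect. It gives no lower bound on thresholds or memory. Lu et al. [3] duplicate stages. The spot recomputation in Theorem 3.2(b) follows an idea of [4, 5]. For sharded inference, [6] shows that verification through low-dimensional projections leaves a blind subspace. Our bounds allow arbitrary tests of a given size and quantify how their blind spots compound.

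**The Wrapping Effect.** Repeatedly enclosing the image of a set in a simple shape is a classical source of exponential overestimation [7]. Krukowski et al. [8] prove it for boxes under random orthogonal layers. Mao, Zhang and Vechev [9] prove unbounded error for convex relaxations of ReLU networks. These results restrict the shape of the enclosure. Ours restrict only its description length, and Theorem 3.1 also allows secret randomness.

**Sketching Lower Bounds.** Andoni et al. [10] show that approximating one positive semidefinite form on all vectors takes $\Omega(m^2)$ bits. This does not by itself give a loss that multiplies across stages, which is the difficulty in Theorem 3.3. Our hidden tables follow the indexing problem in one-way communication [11]. Playing an $e^{-cm^2}$ probability against a union bound is in the spirit of Gluskin [12].

**Poisoning Anomaly Detectors.** Gradually shifting a self-calibrated detector is a known attack [13, 14]. Proposition 3.5 applies that idea along a chain of detectors and computes the resulting growth exactly.

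## 5 Conclusion

For accept-or-flag verification, protecting honest workers and keeping thresholds small are conflicting goals. On our ReLU family, the logarithm of the best threshold scales as model size divided by memory, until it saturates at a multiple of the depth. Better distance measures or learned detectors of the same size cannot change this.

**Limitations.** The lower bounds do not cover verifiers that modify signals, for example by clipping, or that compare workers across micro-batches. They also leave out Sentinel's rule that clears flags when most of a stage is flagged. Theorems 3.1 and 3.2 concern one micro-batch, so a secret test may eventually catch a persistent attacker. We do not claim that the condition on $\varphi$ in Theorem 3.1 is the weakest possible. Proposition 3.5 does not model finite windows or Sentinel's adjustment of $K$. We report no experiments and make no claim about trained transformers.

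# Appendix

Appendix A answers two questions about interpretation. Appendix B contains the proofs.

## A Frequently Asked Questions

**Q1: The bound in [1] already contains a product of Lipschitz constants. Is this the same exponential?** No. That product accounts for amplification *after* a corruption. In Theorem 3.1 the large vector enters at the last boundary, so nothing amplifies it. The exponential is in the threshold itself.

**Q2: Is $O(m)$ memory really small?** It is small when a stage has about $m^2$ weights. If a signal is a long sequence of tokens that share weights, a moving average can be as large as one stage. The relevant quantity is then $S/D$. Theorem 3.1 still gives growth exponential in $p$ whenever $S/D$ is bounded.

## B Theoretical Guarantees and Their Proofs

### B.1 The Hard Networks

**Lemma B.1.** The map (1) extends to a ReLU network of constant depth and width $O(m)$. The extension first sends $x$ to a point $te_\kappa$ with $0\le t\le\|x\|$, fixing all such points, and then applies (1).

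*Proof.* Write $x=(u,v,y)$ with three blocks in $\mathbb R^a$. Replace each $u_i$ by $\mathrm{ReLU}(u_i-\sum_{i'\ne i}|u_{i'}|)$, and do the same for $v$ and $y$. Each block now has at most one nonzero coordinate, and no absolute value has increased.

Let $r$ be the smallest of the three coordinate sums, and replace every coordinate by its minimum with $r$. This gives a point $(u,v,y)=r(e_{i_1},e_{i_2},e_{i_3})$ of norm at most $\|x\|$. Points of this form are unchanged.

Next compute
$$g=\sum_i\min\{Lu_i,(\Theta v)_i\}=r\,\Theta_{i_1i_2},\qquad r'=\min\{g,Ly_\iota\}+r-y_\iota .$$
Then $r'=g$ if $i_3=\iota$, and $r'=r$ otherwise. Finally replace each coordinate $\xi$ by $\min\{L\xi,r'\}$. Minima and absolute values take $O(1)$ ReLU units each. ∎

Given a block length $k\le p$, call a cell *live* if $i_3\le k$. There are $N=ka^2$ live cells. Split the first stages into $b=\lfloor p/k\rfloor$ blocks of length $k$.

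Take bits $c_i(\kappa)$ for $1\le i\le b$ and live $\kappa$, with $c_0=0$. The $\iota$-th stage of block $i$ has slot $\iota$ and multiplies each cell in that slot by $L^{c_i(\kappa)-c_{i-1}(\kappa)}$. Any remaining stages have $\Theta\equiv1$.

Along any run of stages, the exponents telescope to a value in $\{-1,0,1\}$. By Lemma B.1 the network is $L$-stable. The honest level after block $i$ is $c_i(\kappa)$.

### B.2 Few Bits Cannot Avoid Random Events

**Lemma B.2.** Let $(\mathcal F_t)$ be a finite filtration, and let $G_t\in\mathcal F_t$ satisfy $\Pr[G_t\mid\mathcal F_{t-1}]\ge1/4$. For each $z\in\{0,1\}^S$, let $Y_t(z)\in[0,1]$ be $\mathcal F_{t-1}$-measurable. Then every random $Z\in\{0,1\}^S$, however it depends on these variables, satisfies
$$\mathbb E\sum_tY_t(Z)\le6\,\mathbb E\sum_tY_t(Z)\mathbf 1_{G_t}+6S .$$

*Proof.* Fix $z$. Since $2^{-y}\le1-y/2$ on $[0,1]$,
$$\mathbb E\big[2^{-Y_t(z)\mathbf 1_{G_t}}\mid\mathcal F_{t-1}\big]\le1-Y_t(z)/8\le e^{-Y_t(z)/8}.$$
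Hence $\Delta(z)=\sum_tY_t(z)(\frac18-\ln2\cdot\mathbf 1_{G_t})$ has $\mathbb Ee^{\Delta(z)}\le1$. Jensen's inequality gives
$$\mathbb E\Delta(Z)\le\ln\sum_z\mathbb Ee^{\Delta(z)}\le S\ln2 .$$
The claim follows because $8\ln2<6$. ∎

### B.3 Proof of Theorem 3.1

**Part (a).** Use the network of B.1 with the stated $k$ and independent uniform bits. Then $N\ge200S/\eta$. Let $\kappa$ be an independent uniform live cell, and write $e=e_\kappa$ and $c_i=c_i(\kappa)$.

**Most cells are sound.** Call the cell *sound* if the honest trajectory of $e$ is unflagged and
$$L^\ell e\in A_{s-1}\ \Longrightarrow\ f_s(L^\ell e)\in A_s\qquad(2\le s\le p,\ 0\le\ell\le p).\tag{2}$$

Fix the network and the cell. If all workers compute correctly, a first flag falls on an honest worker with conditional probability $1-\gamma$. So the honest trajectory is flagged with probability at most $2\varphi$.

Now fix $(s,\ell)$. Let the malicious workers of stage $s-1$ submit $L^\ell e$, while everyone else computes correctly. Suppose that the honest trajectory is unflagged but (2) fails at $(s,\ell)$. Then an honest worker is blamed with probability at least $\gamma(1-\gamma)$ over the route. This event therefore has probability at most $2\varphi/\gamma$.

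There are $1+(p-1)(p+1)=p^2$ events in all. So the cell is unsound with probability
$$\psi\le2p^2\varphi/\gamma\le\eta/100 .$$
For a deterministic verifier with $\varphi<\gamma/2$, each event has probability below 1 for a fixed network and cell. It therefore has probability 0, and $\psi=0$.

**Accepted levels propagate.** Put $X_0=0$. For $i\ge1$, let $X_i$ be the largest $\ell\in\{0,\dots,i\}$ such that $Le,\dots,L^\ell e$ all lie in $A_{ik}$. We claim that a sound cell satisfies
$$X_i\ge X_{i-1}+c_i-c_{i-1}.\tag{3}$$

The honest level is accepted, so $X_i\ge c_i$. This proves (3) for $i=1$.

For $i\ge2$, all levels from $c_{i-1}$ to $X_{i-1}$ are accepted at boundary $(i-1)k$. Their honest images stay between levels 0 and $i$ throughout block $i$. By (2), all levels from $c_i$ to $X_{i-1}+c_i-c_{i-1}$ are accepted at boundary $ik$. This proves (3).

**The top level rarely stalls.** Say that block $i$ *stalls* if $X_i\le X_{i-1}$. For each cell, this event is determined by $\omega$ and at most two states.

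Fix $i$ and apply Lemma B.2 with $2S$ bits. Let $t$ range over the live cells, let $\mathcal F_0=\sigma(\omega)$, let $Y_t$ indicate a stall, and let $G_t=\{c_{i-1}(t)=0,\ c_i(t)=1\}$. By (3), a stall together with $G_t$ makes the cell unsound. Dividing by $N$,
$$\Pr[\text{block }i\text{ stalls}]\le6\psi+12S/N\le0.12\,\eta .$$

By Markov's inequality, more than $\eta b/2$ blocks stall with probability at most $0.24$. In a sound cell, $X_i$ falls by at most one at a stall and rises by at least one otherwise. So with probability at least $3/4$, the cell is sound and $X_b\ge(1-\eta)b$.

In that case level $\lceil(1-\eta)b\rceil$ is accepted at boundary $bk$, and by (2) also at boundary $p$. Averaging fixes a network and a cell for which this has probability at least $3/4$.

**Part (b).** Let $k'=\lfloor S/D\rfloor+1$. If $k'$ divides $s$, let $A_s$ be the ball of radius $L^{s/k'}$; this includes $s=0$. Otherwise let $A_s=f_s(A_{s-1})$.

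Each region is specified by at most $k'-1$ stages, hence by at most $S$ bits. Stability gives $f_s(A_{s-1})\subseteq A_s$ for every $s$, so an honest worker is never the first to be flagged. Stability also bounds every radius by $L^{\lceil p/k'\rceil}$. ∎

### B.4 Proof of Theorem 3.2

**Part (a).** Use B.1 with $k=1$, so that $N=D/2$. Group the stages into $\lfloor p/2\rfloor$ consecutive pairs. Choose the bits so that pair $i$ multiplies cell $\kappa$ first by $L^{\chi}$ and then by $L^{-\chi}$, where the $\chi=\chi_i(\kappa)$ are independent uniform bits. A leftover stage has $\Theta\equiv1$. The input is a uniform live cell.

**The attack.** Each malicious worker becomes *active* with probability $\beta/\gamma$. All other workers are *passive* and compute correctly. Thus each stage on the route is active independently with probability $\beta$.

An active worker in the first stage of a pair multiplies its input by $L$. In the second stage, it copies its input. The two level increments in a pair are:

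| | second passive | second active |
|---|---|---|
| **first passive** | $(\chi,-\chi)$ | $(\chi,0)$ |
| **first active** | $(1,-\chi)$ | $(1,0)$ |

For either value of $\chi$, the pair gains one level with probability $\beta$ and none otherwise. The final level is therefore $\mathrm{Bin}(\lfloor p/2\rfloor,\beta)$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ [15]. It remains to show that a flag occurs with probability at most $1/6$.

**Flags on passive workers.** Given all signals and the activity pattern, a passive worker is honest with probability $(1-\gamma)/(1-\beta)\ge1/2$. So the first flag falls on a passive worker with probability at most $2\varphi$.

Let $\pi_1,\pi_2,\pi_3$ be the probabilities that this happens when the increments seen so far in the current pair are $(1)$, $(1,0)$ and $(0,0)$, respectively. Then $\pi_1+\pi_2+\pi_3\le2\varphi$. These are also the only three patterns that can end at an active worker.

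**Flags on active workers.** We treat the three patterns in turn.

*Pattern $(1)$.* Consider input $e_\kappa$ and state $z$. Let $Y_{i,\kappa}(z)$ be the probability, over the activity pattern, of reaching pair $i$ unflagged with a history after which increment 1 would be flagged. It depends only on $z$, $\omega$ and the bits of earlier pairs. With $Z$ the actual state, put
$$\alpha=\frac1N\,\mathbb E\sum_{i,\kappa}Y_{i,\kappa}(Z),\qquad\alpha_1=\frac1N\,\mathbb E\sum_{i,\kappa}Y_{i,\kappa}(Z)\mathbf 1\{\chi_i(\kappa)=1\}.$$
Lemma B.2, with the indices ordered by $i$ first, gives $\alpha\le6\alpha_1+6S/N$. Also $\pi_1=(1-\beta)\alpha_1$. So the first flag hits an active worker with this pattern with probability
$$\beta\alpha\le6\pi_1+6\beta S/N .$$

*Pattern $(1,0)$.* Define $\alpha'$ in the same way, using histories after which $(1)$ would pass and $(1,0)$ would be flagged. Define $\alpha_0'$ by inserting the indicator of $\chi_i(\kappa)=0$. Lemma B.2 gives $\alpha'\le6\alpha_0'+6S/N$.

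By the table, $\pi_2=\beta(1-\beta)\alpha_0'$. So the probability for an active worker is at most
$$\beta\alpha'\le12\pi_2+6\beta S/N .$$

*Pattern $(0,0)$.* Here $\chi=0$, and active and passive second workers send the same signal. The probability for an active worker is $\frac\beta{1-\beta}\pi_3\le\pi_3$.

**Combining terms.** The probability of any flag is at most
$$2\varphi+24\varphi+\frac{12\beta S}{N}\le\frac{26}{300}+\frac{24}{300}=\frac16 .$$
Averaging fixes a network and an input.

**Part (b).** Use the seed to choose $k=\min\{p,\lfloor S/D\rfloor\}$ stages uniformly, and store their maps. At these stages, flag unless $h_s=f_s(h_{s-1})$. At the others, flag if $\|h_s\|>L\|h_{s-1}\|$. Honest workers always pass.

Let $t$ be the number of stages with an incorrect output. They separate at most $t+1$ correct runs, so an unflagged micro-batch has $\|h_p\|\le L^{2t+1}$.

If $\gamma p\le P/S$, then $\mathbb Et\le\gamma p$ gives $\Pr[t>6\gamma p]\le1/6$.

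Otherwise $S>2D$, so either $k=p$ or $k/p\ge S/(2P)$. The set of incorrect stages is independent of the seed, and it avoids the stored stages with probability at most $(1-k/p)^t$. For $t>6P/S$, this is at most $e^{-3}<1/6$. ∎

### B.5 Proof of Theorem 3.3

Below, $c_1,C_1$ denote positive absolute constants whose values may change. We use the following concentration inequality [16].

> If $g$ is 1-Lipschitz in the Frobenius norm on orthonormal $n$-frames in $\mathbb R^m$, with $n<m$ and $m\ge3$, then under the uniform measure $\Pr[g\ge\mathbb Eg+t]\le e^{-c_1mt^2}$ for $t\ge0$.

The case $n=1$ is the sphere. There it also gives $\operatorname{Var}g\le C_1/m$.

Let $j=\lceil C_0\bar S/m\rceil$ for a large absolute constant $C_0$. By taking the theorem's constant $c$ small, we may assume that $j/n$ is small, that $j\le m/64$, and that $m$ is large.

The verifier can afford to remember a few directions, so we measure each region after discarding $j$ dimensions. For a region $A$, fix a $j$-dimensional subspace $F$ minimizing $\sup_{x\in A}\operatorname{dist}(x,F)$. Let $Q_A$ be the orthogonal projection onto $F^\perp$, and define
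$$r(A)=\sup_{x\in A}\|Q_Ax\|,\qquad H_A(v)=\sup_{x\in A}\langle Q_Ax,v\rangle,\qquad w(A)=\mathbb E_vH_A(v),$$
where $v$ is uniform on the unit sphere. The function $H_A$ is $r(A)$-Lipschitz, and $0\le w(A)\le r(A)$.

**Lemma B.3.** Let $u$ be uniform on the unit sphere of a subspace $E$ of dimension at least $m-j$. If $\rho>0$ and $w(A)\le3\rho/4$, then $\Pr[y+\rho u\in A]\le e^{-c_1m}$ for every $y\in\mathbb R^m$.

*Proof.* Let $B$ be the set of unit vectors $u\in E$ with $y+\rho u\in A$, and assume it is nonempty. Put $g(v)=\sup_{u\in B}\langle u,v\rangle$, and let $\bar g\ge0$ be its mean on the unit sphere of $E$. Then
$$H_A(v)\ge\langle y,Q_Av\rangle+\rho\big(g(v)-\|v-Q_Av\|\big).$$

The projection of $v$ onto $E$ has a uniform direction, independent of its length. Its mean length is at least its mean squared length, which is at least $63/64$. Also $\mathbb E\|v-Q_Av\|\le\sqrt{j/m}\le1/8$. Averaging gives
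$$w(A)\ge\rho\Big(\frac{63}{64}\bar g-\frac18\Big),$$
so $\bar g\le8/9$. Since $g$ is 1-Lipschitz and equals 1 on $B$, concentration finishes the proof. ∎

Fix $s\ge2$. Write $W=W_s=UMV$, where $U=U_s$ and $V=U_{s-1}^\top$ are independent. Put $\sigma_i=\sigma_i(M)$, $\lambda=\sigma_n$ and $\mu=\sigma_{m/2}$.

Let $Wv_i=\sigma_iu_i$, $i\le n$, be leading singular pairs. We choose the singular value decomposition of $W$ uniformly at random among all valid ones. Each of the frames $(u_i)$ and $(v_i)$ is then uniformly distributed. The probability bounds below include this choice, and by averaging it can be fixed as a function of $W$.

**The attack.** For $A\in\mathcal A_{s-1}$, choose two lists of points in $A$:

- $x_1,\dots,x_n$ with $\langle Q_Ax_i,v_i\rangle\ge H_A(v_i)-r(A)\sqrt{j/n}$;
- $y_1,\dots,y_j$, depending only on $A$, with each $y_i$ at distance at least $r(A)/2$ from the span of the earlier ones.

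The second list exists by the minimality of $F$. The attacker picks a list by a fair coin and submits a uniform entry. If (i) fails, then $W$ maps at least half of each list into $A_s$.

**Step 1: singular frames are typical for every region.** For a uniform frame $(\xi_i)_{i\le n}$, consider
$$\Big(\sum_{i\le n}\big(H_A(\xi_i)-w(A)\big)^2\Big)^{1/2}.$$
This function is $r(A)$-Lipschitz and has mean at most $C_1r(A)$. So, except with probability $e^{-c_1mj}$, it is at most $C_1r(A)\sqrt j$. By Cauchy–Schwarz, we then have
$$\sum_{i\in I}|H_A(\xi_i)-w(A)|\le C_1r(A)\sqrt{j|I|}\qquad\text{for all }I\subseteq[n].\tag{4}$$
We require (4) for $(v_i)$ with every $A\in\mathcal A_{s-1}$, and for $(u_i)$ with every $A\in\mathcal A_s$.

**Step 2: a large radius forces a large mean width at the next boundary.** Fix $A\in\mathcal A_{s-1}$ and $A'\in\mathcal A_s$ with $w(A')<\mu\,r(A)/32$. We show that $A'$ is very unlikely to contain half of the points $Wy_i$.

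Put $\zeta_i=MVy_i$, and reveal $Vy_1,U\zeta_1,Vy_2,U\zeta_2,\dots$ in order. Given the past, $Vy_i=y+\rho u$. Here $y$ is known, $\rho\ge r(A)/2$, and $u$ is uniform on the unit sphere of a subspace $E$ of codimension less than $j$.

Let $T$ be the restriction of $M$ to $E$, followed by the projection orthogonal to $\zeta_1,\dots,\zeta_{i-1}$. By the min–max principle, $T$ has at least $m/2-2j\ge m/4$ singular values that are at least $\mu$. Let $\Pi$ project onto the corresponding right singular vectors. The distance $\rho'$ from $\zeta_i$ to the span of the earlier $\zeta$'s then satisfies
$$\rho'\ge\rho\mu\,\|\Pi u-y'\|$$
for some known vector $y'$. By the symmetry $u\mapsto-u$,
$$\mathbb E\|\Pi u-y'\|\ge\mathbb E\|\Pi u\|\ge\mathbb E\|\Pi u\|^2\ge1/4 .$$
Concentration gives $\rho'\ge\mu\,r(A)/16$, except with probability $e^{-c_1m}$.

Given also $Vy_i$, the vector $Wy_i=U\zeta_i$ is uniform on a translated sphere of radius $\rho'$ in a subspace of codimension less than $j$. By Lemma B.3, the conditional probability that $Wy_i\in A'$, given the first $i-1$ rounds, is therefore at most $2e^{-c_1m}$. At least half of the $j$ images lie in $A'$ with probability at most $2^j(2e^{-c_1m})^{j/2}$.

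A union bound over stages, regions and pairs of regions bounds the total failure probability in Steps 1 and 2 by $3p\,4^Se^{-c_1mj}$. This is at most $e^{-m}$ when $C_0$ is large.

Assume from now on that no failure occurs, and fix regions for which (i) fails. Write $r,w,Q$ for the quantities of $A_{s-1}$, and $r',w',Q'$ for those of $A_s$. Step 2 gives
$$w'\ge\mu r/32 .\tag{5}$$

**Step 3: the mean width grows by almost $\lambda$.** Let $I=\{i:Wx_i\in A_s\}$, so $|I|\ge n/2$. Let $X$ have columns $x_i$ and let $\Lambda$ have rows $u_i^\top/\sigma_i$, for $i\in I$. Then $\|\Lambda\|\le1/\lambda$, and $\Lambda W$ has the orthonormal rows $v_i^\top$. Define
$$G=\Lambda WQX,\qquad G'=\Lambda Q'WX .$$
By (4) and the choice of the $x_i$,
$$\operatorname{tr}G\ge|I|w-C_1r\sqrt{j|I|},\qquad\operatorname{tr}G'\le\frac{|I|w'+C_1r'\sqrt{j|I|}}\lambda .$$

Moreover $\|G\|_F\le r\sqrt{|I|}$ and $\|G'\|_F\le r'\sqrt{|I|}/\lambda$. The matrix $Q'W-WQ=W(\mathrm{Id}-Q)-(\mathrm{Id}-Q')W$ has rank at most $2j$. Hence
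$$|\operatorname{tr}(G'-G)|\le\sqrt{2j}\,\|G'-G\|_F\le\sqrt{2j|I|}\,(r+r'/\lambda).$$
Combining these bounds, with $\epsilon=C_1\sqrt{j/n}\le1/2$,
$$w'+\epsilon r'\ge\lambda(w-\epsilon r).\tag{6}$$

**Step 4: iteration.** Let $\Phi_s=w(A_s)+\epsilon r(A_s)$. By (5), $r\le32\Phi_s/\mu$. So (6) gives $\Phi_s\ge\lambda(\Phi_{s-1}-64\epsilon\Phi_s/\mu)$, that is,
$$\Phi_s\ge\Big(\frac1\lambda+\frac{64\epsilon}\mu\Big)^{-1}\Phi_{s-1}.$$

Since $A_1$ covers half of the unit sphere, Lemma B.3 gives $\Phi_1>3/4$. Finally,
$$\sup_{x\in A_p}\|x\|\ge r(A_p)\ge\frac{\Phi_p}{1+\epsilon}\ge\frac23\Phi_p .$$
As $\epsilon=O(\sqrt{\bar S/(mn)})$, this is (ii). ∎

### B.6 Proof of Corollary 3.4

For (a), take $n=m/2$ and let every $M_s$ equal
$$M=\begin{pmatrix}0&L\,\mathrm{Id}\\L^{-1}\mathrm{Id}&0\end{pmatrix}.$$
Then $\sigma_{m/2}(M)=L$ and $M^2=\mathrm{Id}$. Every product $W_t\cdots W_s=U_tM^{t-s+1}U_{s-1}^\top$ has norm at most $L$.

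For (b), take independent Gaussian matrices $M_s$. By rotation invariance, the $W_s$ are again independent Gaussian matrices. Condition on the $M_s$ and take $n=\lceil\sqrt{\bar S}\rceil$, so that $n=o(m)$ and $\bar S=o(mn)$.

By the quarter-circle law, the empirical singular value distribution converges in probability to the density $\frac1\pi\sqrt{4-x^2}$ on $[0,2]$. So, with probability $1-o(1)$, we have $\sigma_n\ge2-o(1)$ and $\sigma_{m/2}$ is bounded away from zero. Theorem 3.3 gives the stated bound.

For the last claim, the Chevet–Gordon inequality [17] states that $\mathbb E\|WB\|\le\|B\|+\|B\|_F/\sqrt m$ for a fixed matrix $B$ and a matrix $W$ with independent $N(0,1/m)$ entries. A product $B$ of such matrices has $\mathbb E\|B\|_F^2=m$. By induction, a product of $i$ of them has expected norm at most $i+1\le p$. ∎

### B.7 Proof of Proposition 3.5

All signals will have symmetric laws. So the reference point is 0, and the deviation is $\Gamma=|h|$.

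If $\Gamma$ has the law of $xV^\nu$, its quartiles are $x(1/4)^\nu$, $x(1/2)^\nu$ and $x(3/4)^\nu$. The upper fence is then exactly $x$, because
$$\frac14+\frac32\cdot\frac{9-1}{16}=1\qquad\text{and}\qquad\frac1{16}+3\cdot\frac{81-1}{256}=1 .$$
The lower fence is negative, so every deviation in $[0,x)$ passes.

The stages join the attack in order. Suppose that the inputs of stage $s$ have deviation $x_0V^\nu$, and that boundaries $s,\dots,p$ have upper fence $x_0$. Later stages compute correctly for now, so all these boundaries see the same law and keep equal fences.

For $t\le\gamma$, put $x(t)=x_0(1-t)^{-\nu}$. In *strategy $t$*, the malicious workers replace a fraction $t$ of the stage's outputs, independently of the inputs. The replacement is $\pm x(t)\tilde V^\nu$, with $\tilde V$ uniform on $(1-t,1)$. The other outputs have deviation $x_0V^\nu=x(t)\big((1-t)V\big)^\nu$. The resulting deviation therefore has the law of $x(t)V^\nu$.

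Suppose the fence is $x(t)$, and define $t'$ by $1-t'=(1-t)(1-\gamma)^{1/3}$. Since $(1-\gamma)^{1/3}>3/4$, we can choose $y$ with
$$(3/4)^\nu x(t')<y<x(t).$$
For one window, play strategy $t'$ with the magnitudes of the replacements capped at $y$. Every deviation is below $x(t)$, so nothing is flagged. The cap lies above the third quartile and changes none of the three quartiles. The next fence is thus $x(t')$.

Three windows take $t$ from 0 to $\gamma$. From then on, stage $s$ plays strategy $\gamma$ uncapped. This raises no flag and keeps its fence at $x_0(1-\gamma)^{-\nu}$. The hypothesis now holds at stage $s+1$ with this value in place of $x_0$, and induction completes the proof. ∎
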